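# Understanding When Gated Recurrent Units Forget via Continuous Embedding-Space Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network *forgets* if the effect of its initial state vanishes along every input sequence. For a plain tanh network, a recurrent matrix of spectral norm below one guarantees this under every input embedding. For the gated recurrent unit (GRU), the known sufficient conditions degenerate as the inputs grow, and the known necessary conditions only inspect an equilibrium. This paper determines, up to a logarithmic factor, which recurrent weights make a GRU forget under every embedding. We give the adversary the continuous embedding space, where it can set the gates freely, and then convert its attacks into token sequences. The resulting criterion is a Perron root $\Phi$ of the recurrent weights, which semidefinite programming approximates within Grothendieck's constant. A GRU with $n$ units forgets if $\Phi<1$, and only if $\Phi=\mathcal O(\log n)$. The logarithm cannot be removed. When the gates depend only on the input, the gap is at most a factor of two.

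## 1 Introduction

Forgetting, also called the echo state property (Jaeger, 2001), is a basic robustness requirement for recurrent models. It ensures that a corrupted prefix cannot influence the model indefinitely. It also underlies the approximation of recurrent models by feed-forward ones (Miller & Hardt, 2019). For the network $h^+=\tanh(Uh+e)$, the condition $\|U\|_2<1$ implies forgetting, however the inputs $e$ are embedded.

No comparable test is known to us for the GRU (Cho et al., 2014). Existing sufficient conditions use bounds on the gates, and they exclude any recurrent connection into the update gate once the inputs may be arbitrarily large (Bonassi et al., 2021). Existing necessary conditions linearize at one equilibrium (Kanai et al., 2017; Di Sarli et al., 2022). Even when the gates depend only on the input, the two kinds of condition can differ by a factor polynomial in the width. This leaves the following question: ***Which recurrent weights make a GRU forget, whatever tokens it reads and however they are embedded?***

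We frame it in the language of continuous adversarial training. Fu & Wang (2026) explain robustness to token-level attacks by studying an adversary in the continuous embedding space, and they connect the two through the singular values of the embedding matrix. A similar relaxation simplifies a GRU considerably. An embedding-space adversary can cancel the recurrent pre-activations along its trajectory and choose every gate. It can then freeze, erase and rewrite individual units, so that the hidden state acts as a memory in which a small perturbation is repeatedly amplified.

We measure the possible amplification by a single number $\Phi$. We prove that $\Phi<1$ is sufficient for forgetting (Theorem 1) and that $\Phi=\mathcal O(\log n)$ is necessary (Theorem 2), with no assumption on the three recurrent matrices. We then construct GRUs that forget although $\Phi=\Omega(\log n)$ (Theorem 3). The worst-case loss of the test is therefore $\Theta(\log n)$, and no test based on the magnitudes of the weights has a smaller order of loss.

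## 2 Related Works

**Echo state property.** Jaeger (2001) gives a spectral-norm sufficient condition and a spectral-radius necessary condition for plain recurrent networks. Buehner & Young (2006) and Yildiz et al. (2012) weaken the sufficient condition by diagonal rescaling. The latter also show that the necessary condition is not sufficient.

**Stability of gated networks.** Miller & Hardt (2019) give $\ell_\infty$ conditions for LSTMs. The closest work to ours is Bonassi et al. (2021), who give $\ell_\infty$ sufficient conditions for the incremental stability of GRUs with bounded inputs. Kanai et al. (2017) stabilize the zero equilibrium by clipping singular values, and Di Sarli et al. (2022) give separate necessary and sufficient conditions for gated reservoirs. Recent work bounds the candidate map in spectral norm (Christodoulides et al., 2026) or replaces the GRU by a contracting cell (Andrieu et al., 2026). Xie & Alanwar (2026) relate the growth of interval bounds to the Perron root of an entrywise absolute Jacobian. There the root describes a relaxation, whereas our attacks show that such a root constrains the network itself.

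**Asynchronous iterations.** Chazan & Miranker (1969) prove that the iteration $x\leftarrow Mx$ converges under all asynchronous schedules with bounded delays exactly when $\rho(|M|)<1$. Theorem 1 adapts their weighted maximum norm. Their converse lets a coordinate read outdated values, which a GRU cannot do, and without delays their criterion is not necessary (see Kozyakin, 2004). Our main task is to replace delays by recomputation inside the same $n$ units. The recomputation is in the spirit of pebbling (Paterson & Hewitt, 1970), and the random allocation of units follows color-coding (Alon et al., 1995).

**Embedding-space attacks.** Xhonneux et al. (2024) use continuous attacks as an efficient substitute for token attacks, and Fu & Wang (2026) analyze this substitution for linear transformers. We borrow the framing, but our proofs do not use their bounds.

## 3 Preliminaries

**Gated recurrent units.** A GRU has a state $h\in[-1,1]^n$ and recurrent matrices $A,B,U\in\mathbb R^{n\times n}$. On an embedded input $e=(e^z,e^r,e^g)\in\mathbb R^{3n}$, it computes

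$$
\begin{aligned}
z&=\operatorname{sig}(Ah+e^z),& r&=\operatorname{sig}(Bh+e^r),\\
g&=\tanh\big(U(rh)+e^g\big),& h^+&=(1-z)h+zg.
\end{aligned}\tag{1}
$$

Here $\operatorname{sig}$ is the logistic function, and products of vectors are entrywise. We call $z$ the update gate, $r$ the reset gate and $g$ the candidate. Usually $e=Wx+b$ for an input $x$ and an embedding matrix $W$. A *vocabulary* is a finite subset of $\mathbb R^{3n}$.

**Forgetting.** Let $\mathcal E\subset\mathbb R^{3n}$ be bounded. The GRU *forgets over* $\mathcal E$ if two trajectories driven by the same sequence from $\mathcal E$ satisfy $\|h_t-h'_t\|_\infty\to0$, uniformly over the sequence and both initial states.

**Other notations.** We write $M_i$ for row $i$ of $M$, $|M|$ for its entrywise absolute value, and $\rho(M)$ for its spectral radius. Inequalities between vectors are entrywise. The indicator vector of $S\subseteq[n]$ is $\mathbf 1_S$, with $\mathbf 1_i:=\mathbf 1_{\{i\}}$, $\mathbf 1:=\mathbf 1_{[n]}$ and $x_S:=x\mathbf 1_S$. For $v>0$, let $\|x\|_v:=\max_i|x_i|/v_i$. Grothendieck's constant is $K_G<1.783$.

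## 4 Theoretical Analysis for GRU Forgetting

We first define the embedding-space adversary and show that its attacks can be carried out with tokens. We then state the forgetting criterion and discuss its consequences.

### 4.1 Attacking GRUs in Embedding Space

The Jacobian of Eq. (1) with respect to $h$ is

$$
\begin{aligned}
J&=I-\operatorname{diag}(z)+\operatorname{diag}(z)\,G,\\
G&=\operatorname{diag}\big((1-z)(g-h)\big)A+\operatorname{diag}(1-g^2)\,U\big[\operatorname{diag}(r)+\operatorname{diag}\big(r(1-r)h\big)B\big].
\end{aligned}\tag{2}
$$

It depends on the input only through $(z,r,g)$, so we let the adversary choose these directly.

**Moves and loops.** A *move* is a triple $(z,r,g)\in[0,1]^n\times[0,1]^n\times[-1,1]^n$. It acts on a state $h$ and a perturbation $\delta\in\mathbb R^n$ by

$$
(h,\delta)\mapsto\big((1-z)h+zg,\ J\delta\big).
$$

A *loop* is a finite sequence of moves that returns some state $h$ to itself. It is *expanding* if the product of its Jacobians has spectral radius greater than one.

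### 4.2 Bridging Embedding-Space Attacks and Token Sequences

Moves allow perfectly open or closed gates, which no input produces. The next lemma shows that this idealization is harmless (see Appendix A.2 for the proof).

**Lemma 1.** *If an expanding loop exists, then there is a vocabulary $\mathcal E$ over which the GRU does not forget. If $W$ has rank $3n$, each $e\in\mathcal E$ equals $Wx+b$ for an input with $\|x\|_2\le\|e-b\|_2/\sigma_{\min}(W)$.*

Thus one loop defeats every embedding matrix of full row rank. The smallest singular value only affects how large the inputs need to be.

### 4.3 Forgetting Criterion for GRUs

**Perron index.** For a sign matrix $\Xi\in\{\pm1\}^{n\times n}$, define

$$
N^\Xi_{ik}:=|U_{ik}|+2|A_{ik}|+\frac14\Big|\sum_jU_{ij}\Xi_{ij}B_{jk}\Big|,
\qquad
\Phi:=\max_\Xi\rho(N^\Xi).\tag{3}
$$

The three terms correspond to the candidate, the update gate and the reset gate. When $B=0$, the index is simply $\rho(|U|+2|A|)$. The rows of $\Xi$ can be chosen independently, so for $v\ge0$ we set

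$$
F(v)_i:=\max_\Xi(N^\Xi v)_i=\big(|U|v+2|A|v\big)_i+\tfrac14\big\|\operatorname{diag}(U_i)B\operatorname{diag}(v)\big\|_{\infty\to1}.
$$

Although Eq. (3) ranges over exponentially many matrices, it has a tractable surrogate (see Appendix A.3 for the proof).

**Lemma 2.** *We have $\Phi=\inf_{v>0}\|F(v)\|_v$. Moreover, for each $\lambda>0$ there is a semidefinite feasibility problem of size $\operatorname{poly}(n)$ that is feasible if $\lambda>K_G\Phi$ and infeasible if $\lambda<\Phi$.*

**Sufficient condition.** A small index makes every step a contraction (see Appendix A.4 for the proof).

**Theorem 1 (Sufficiency).** *Suppose $\Phi<\lambda<1$. There is $v>0$ such that, for every bounded $\mathcal E$ and every input sequence from $\mathcal E$,*

$$
\|h_t-h'_t\|_v\le\big(1-(1-\lambda)z_{\min}\big)^t\,\|h_0-h'_0\|_v ,
$$

*where $z_{\min}>0$ is the infimum of the update gates over $[-1,1]^n\times\mathcal E$.*

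**Necessary condition.** Our main result is the converse (see Appendix A.5 for the proof).

**Theorem 2 (Necessity).** *Suppose the GRU forgets over every vocabulary. Then*

1. *$\rho(|U|)\le2$;*
2. *$\Phi\le C\log(2n)$, where $C$ is an absolute constant.*

**Remark 1.** If $A=B=0$, then $\Phi=\rho(|U|)$, so Theorems 1 and 2 differ by a factor of two. In general our proof gives $\Phi<2\cdot10^6(\lceil\log_2n\rceil+2)$. The constant is not optimized, and the second statement is of asymptotic interest.

The first statement holds because the reset gate can hide the terms that would cancel in $U\delta$. No gate hides terms from $A$ or $B$. To avoid cancellation there, the adversary must erase part of the perturbation and later recompute it. Nesting $L$ levels of recomputation leaves each level a $1/L$ fraction of the units. The resulting gain is $(\Omega(\Phi/L))^L/\operatorname{poly}(n)$, which exceeds one when $L\approx\log_2 n$ and $\Phi/L$ is a large constant.

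**Tightness.** The shortage of memory is a real obstruction (see Appendix A.6 for the proof).

**Theorem 3 (The logarithm is needed).** *Let $K\ge32$ be a power of two, let $n=2^{36K}$, and let $H$ be an $n\times n$ Hadamard matrix. Set $U=B=0$ and $A=\frac{K}{2n}H$, so that $\Phi=K=\frac1{36}\log_2n$. This GRU forgets over every bounded set. In contrast, if $A$ is replaced by $\frac{17}{K}|A|$, then it fails to forget over some vocabulary.*

### 4.4 Implications

**The admissible weight scale is determined up to a logarithm.** Multiplying $(U,A)$ by $s>0$ multiplies $\Phi$ by $s$. The rescaled GRU therefore forgets over every vocabulary when $s<1/\Phi$, and fails over some vocabulary when $s>C\log(2n)/\Phi$. By Theorem 3, every test that sees only $|U|$, $|A|$ and $|B|$ has a gap of this order.

**Singular values of the recurrent matrix cannot decide forgetting.** Let $A=B=0$. The matrices $sI$ and $sH/\sqrt n$ have the same singular values. The first forgets for every $s<1$, while the second fails for every $s>2/\sqrt n$. Hence adding gates can destroy forgetting in a network that is strongly contractive without them.

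The same happens at Gaussian initialization. If $U$ has independent $\mathcal N(0,s^2/n)$ entries, all row sums of $|U|$ are $(1+o(1))s\sqrt{2n/\pi}$ with high probability. The critical scale is then $s=\Theta(n^{-1/2})$.

**Cancellation inside the reset gate must be kept.** One might replace the last term of Eq. (3) by $\frac14|U||B|$. For Hadamard $U$ and $B$, this matrix has row sums $n^2/4$, whereas the last term of Eq. (3) has row sums at most $n^{3/2}/4$. The reset gates store nothing, so they all read the same perturbation and cannot be aligned one at a time.

## 5 Conclusions

We used an embedding-space adversary to characterize the GRUs that forget under every embedding. One Perron root gives a sufficient condition that is also necessary up to a factor $\Theta(\log n)$.

The necessity result concerns worst-case vocabularies or embedding matrices of full row rank, and its attack can have length $n^{\mathcal O(\log n)}$. A GRU with a large index may still forget over one particular vocabulary. We have not treated LSTMs or the GRU variant that applies the reset gate after $U$.

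## A Proofs

### A.1 Technical lemmas

Besides the Perron–Frobenius theorem, we use two published results and an interpolation bound.

**Lemma A.1** (Linearized instability; see Henry, 1981, Section 5.1). *If the Jacobian of a smooth map at a fixed point has spectral radius greater than one, then the fixed point is not Lyapunov stable.*

**Lemma A.2** (Grothendieck's inequality with semidefinite duality; see Alon & Naor, 2006). *For a real matrix $M$, the minimum of $\frac12(\mathbf 1^\top p+\mathbf 1^\top q)$ subject to*

$$
\begin{pmatrix}\operatorname{diag}(p)&M\\M^\top&\operatorname{diag}(q)\end{pmatrix}\succeq0
$$

*lies between $\|M\|_{\infty\to1}$ and $K_G\|M\|_{\infty\to1}$.*

**Lemma A.3.** *Let $Q$ be a polynomial of degree at most $L$, and let $\eta_s=(L+s)/(2L)$ for $0\le s\le L$. Then $\max_s|Q(\eta_s)|\ge(4\mathrm e)^{-L}|Q(0)|$.*

*Proof.* In Lagrange's formula for $Q(0)$, the coefficient of $Q(\eta_s)$ has absolute value

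$$
\prod_{t\ne s}\frac{L+t}{|t-s|}\le\frac{(2L)^L}{s!\,(L-s)!}.
$$

These bounds sum to $(4L)^L/L!\le(4\mathrm e)^L$. ∎

### A.2 Proof of Lemma 1

Let $(z_t,r_t,g_t)_{t=1}^T$ be an expanding loop with states $h_0,\dots,h_T=h_0$. If $z_{t,i}=0$ for all $t$, redefine $g_{t,i}:=h_{0,i}$. This changes neither the states nor the Jacobians. For small $\theta>0$, put

$$
z^\theta_t=(1-2\theta)z_t+\theta\mathbf 1,\qquad r^\theta_t=(1-2\theta)r_t+\theta\mathbf 1,\qquad g^\theta_t=(1-\theta)g_t .
$$

These moves form a loop at the state

$$
h^\theta_{0,i}=\frac{\sum_tz^\theta_{t,i}\,g^\theta_{t,i}\prod_{s>t}(1-z^\theta_{s,i})}{1-\prod_t(1-z^\theta_{t,i})}\in(-1,1).
$$

If some $z_{t,i}>0$, this expression is continuous at $\theta=0$, where it equals $h_{0,i}$. Otherwise it equals $(1-\theta)h_{0,i}$. All states and Jacobians thus converge as $\theta\to0$, and we fix $\theta>0$ for which the loop is still expanding.

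Let $\mathcal E$ consist of the $T$ vectors

$$
e_t=\Big(\operatorname{sig}^{-1}(z^\theta_t)-Ah^\theta_{t-1},\ \ \operatorname{sig}^{-1}(r^\theta_t)-Bh^\theta_{t-1},\ \ \tanh^{-1}(g^\theta_t)-U(r^\theta_th^\theta_{t-1})\Big).
$$

Reading $e_1,\dots,e_T$ defines a smooth map with the interior fixed point $h_0^\theta$. By Lemma A.1, this point is not Lyapunov stable. If the GRU forgot over $\mathcal E$, the iterates of the map would converge to $h_0^\theta$ uniformly on the cube. Together with the continuity of the finitely many early iterates, this would give Lyapunov stability, a contradiction.

For the last claim, take $x=W^\dagger(e-b)$, where $W^\dagger$ is the pseudoinverse. ∎

### A.3 Proof of Lemma 2

The first claim is a known property of families with independent rows (Blondel & Nesterov, 2009). We include the policy-iteration argument.

If $F(v)\le\lambda v$ for some $v>0$, then every $N^\Xi$ has spectral radius at most $\lambda$. Conversely, let $\lambda>\Phi$ and set $v^\Xi:=(\lambda I-N^\Xi)^{-1}\mathbf 1>0$. Choose $\Xi$ to maximize $\mathbf 1^\top v^\Xi$, write $v=v^\Xi$, and choose $\Xi'$ with $N^{\Xi'}v=F(v)$. Then

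$$
(\lambda I-N^{\Xi'})(v^{\Xi'}-v)=(N^{\Xi'}-N^\Xi)v\ge0 .
$$

The inverse of $\lambda I-N^{\Xi'}$ is nonnegative, so $v^{\Xi'}\ge v$. Maximality forces equality. Hence $F(v)=\lambda v-\mathbf 1\le\lambda v$.

For the second claim, take variables $v\ge\mathbf 1$ and $p^i,q^i\in\mathbb R^n$ for $i\in[n]$. Impose the constraint of Lemma A.2 on $(p^i,q^i)$ with $M=\operatorname{diag}(U_i)B\operatorname{diag}(v)$, together with

$$
(|U|v+2|A|v)_i+\tfrac18(\mathbf 1^\top p^i+\mathbf 1^\top q^i)\le\lambda v_i .
$$

All constraints are linear matrix inequalities. By Lemma A.2, feasibility implies $F(v)\le\lambda v$. In the other direction, any $v>0$ with $K_GF(v)\le\lambda v$ gives a feasible point after rescaling. ∎

### A.4 Proof of Theorem 1

By Lemma 2, choose $v>0$ with $F(v)\le\lambda v$. In Eq. (2) we have $|(1-z_i)(g_i-h_i)|\le2$ and $|r_j(1-r_j)h_j|\le\frac14$. Hence $|x|\le v$ implies $|Gx|\le F(v)\le\lambda v$, and

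$$
|(Jx)_i|\le(1-z_i)v_i+z_i\lambda v_i\le\big(1-(1-\lambda)z_{\min}\big)v_i .
$$

The cube is convex and invariant. Integrating along the segment between two states proves the bound for one step, and iterating completes the proof. ∎

### A.5 Proof of Theorem 2

By Lemma 1, it suffices to construct an expanding loop whenever either inequality fails.

**Proof of the first statement.** Suppose $\lambda:=\rho(|U|)/2>1$, and take a nonzero $v\ge0$ with $|U|v=2\lambda v$. At $h=0$, the move $(\mathbf 1_i,r,0)$ keeps $h=0$ and replaces $\delta_i$ by $\sum_jU_{ij}r_j\delta_j$.

Start with $|\delta|=v$ and visit $i=1,\dots,n$. As long as $|\delta|\ge v$, either the positive or the negative terms $U_{ij}\delta_j$ have total magnitude at least $\lambda v_i$. Take $r$ to be a multiple of their indicator that makes $|\delta_i|=\lambda v_i$. This preserves $|\delta|\ge v$, and the sweep ends with $|\delta|=\lambda v$.

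Repeating gives $|\delta|=\lambda^tv$ after $t$ sweeps. Two sweeps eventually end with the same sign pattern. The moves between them form a loop with an eigenvalue $\lambda^s>1$. ∎

**Proof of the second statement.** Set $L:=\lceil\log_2n\rceil+2$ and suppose $\Phi\ge2\cdot10^6L$.

**Step 1: Remove the diagonal of $A$.** Start from $(\frac12\mathbf 1,\mathbf 1_i)$. Apply two moves with $z=\frac12\mathbf 1_i$ and $r=0$, first with $g_i=-\frac12$ and then with $g_i=1$. They restore $h$ and multiply $\delta$ by $\frac14(1-A_{ii}^2/4)$. This loop is expanding if $|A_{ii}|>5$, so we may assume that all $|A_{ii}|\le5$.

Let $A^\circ$ be $A$ with its diagonal set to zero. Fix $\Xi$ attaining $\Phi$, and let $N$ be the matrix $N^\Xi$ with $A^\circ$ in place of $A$. Then

$$
K:=\rho(N)\ge\Phi-10\ge16\cdot41\cdot2000\,L.\tag{A.1}
$$

Fix a nonzero $\pi\ge0$ with $\pi^\top N=K\pi^\top$.

**Step 2: Operations on one unit.** Call $h$ *resting* if $h\in\{\pm\frac12\}^n$. By Eq. (2), each of the following operations changes only unit $i$.

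- **Erasure.** Take $z=\mathbf 1_i$ and $r=0$. This sets $\delta_i=0$ and gives $h_i$ any desired value in $[-1,1]$.
- **Candidate write.** Take $z=\mathbf 1_i$ and $g_i=y\in\{\pm\frac12\}$. This sets $h_i=y$ and
$$
\delta_i\leftarrow\tfrac34\sum_jU_{ij}\big(r_j\delta_j+r_j(1-r_j)h_j(B\delta)_j\big),\tag{A.2}
$$
where the right side uses the state before the move.
- **Gate write.** Suppose $\delta_i=0$, and choose $t\in[-1,1]$ and $y\in\{\pm\frac12\}$. Erase to obtain $h_i=y-t/2$, then take $z=\frac12\mathbf 1_i$, $r=0$ and $g_i=y+t/2$. This sets $h_i=y$ and $\delta_i\leftarrow\frac t4\langle A^\circ_i,\delta\rangle$.

In both writes, the new $\delta_i$ does not depend on $y$. Call $a\in\mathbb R^n$ a *reader* of unit $q$ if, whenever $h$ is resting and $\delta_q=0$, some write on $q$ produces magnitude at least $|\langle a,\delta\rangle|$.

**Lemma A.4.** *Let $p,q\in[n]$.*

1. *From $(\frac12\mathbf 1,\mathbf 1_p)$ one can reach $(\frac12\mathbf 1,\xi\mathbf 1_q)$ with $|\xi|\ge N_{qp}/18$.*
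2. *Unit $q$ has a reader $a$ with $a_p\ge N_{qp}/(14n)$.*

*Proof.* For the first claim, let $\xi_*$ be the largest magnitude that one write on $q$ can produce. Taking $r=\mathbf 1_p$ gives $\xi_*\ge\frac34|U_{qp}|$. A gate write gives $\xi_*\ge\frac14|A^\circ_{qp}|$, which is trivial if $p=q$. Now take $r=\frac12\mathbf 1_S$, where $S$ is the heavier sign class of the terms $U_{qj}B_{jp}$. Eq. (A.2) gives

$$
\tfrac3{64}\sum_j|U_{qj}B_{jp}|\le\xi_*+\tfrac38|U_{qp}|\le\tfrac32\xi_* .
$$

Thus $N_{qp}\le(\frac43+8+8)\xi_*\le18\xi_*$. After the write, erase $p$ if $p\ne q$.

For the second claim, $\frac34U_{qp}\mathbf 1_p$ and $\frac14A^\circ_q$ are readers. For any $j$, let $\xi_1$ and $\xi_2$ be the values of Eq. (A.2) for $r=\mathbf 1_j$ and $r=\frac12\mathbf 1_j$. Then $|\xi_2-\xi_1/2|=\frac3{32}|U_{qj}(B\delta)_j|$, so $\frac1{16}U_{qj}B_j$ is also a reader. Over all these readers, $N_{qp}\le(\frac43+8+4n)\max|a_p|\le14n\max|a_p|$. Negate the best one if needed. ∎

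**Step 3: Recompute perturbations recursively.** We will protect a set $X$ of units from being changed. For $u\ge0$, define

$$
F_X(u)_i:=\langle|U_i|+2|A^\circ_i|,u\rangle+\frac14\max_{\substack{w\in[-1,1]^n\\ w_X=0}}\ \sum_k\Big|\sum_jU_{ij}w_jB_{jk}\Big|\,u_k .
$$

By convexity, some maximizer has $w_j=\pm1$ for all $j\notin X$.

Fix a unit $q$ and sets $T_1,\dots,T_L\subseteq[n]$. Let $\Psi_0(X)=\mathbf 1_q$ if $q\notin X$, and $\Psi_0(X)=0$ otherwise. For $m\ge1$, let $\Psi_m(X)$ vanish outside $T_m\setminus X$, and for $i\in T_m\setminus X$ let

$$
\Psi_m(X)_i:=F_{X_i}\big(\Psi_{m-1}(X_i)\big)_i,\qquad X_i:=X\cup(T_m\setminus\{i\}).\tag{A.3}
$$

By induction, $\Psi_m(X)$ can only decrease when $X$ grows.

**Lemma A.5.** *Let $a$ be a reader of $q$. Suppose $h$ is resting, $\delta$ is supported in $X$, and $\langle a,\delta\rangle\ge\kappa>0$. For every $0\le m\le L$ and every vector $\omega\ge0$, there is a vector $x$ supported outside $X$ such that*

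$$
\langle\omega,|x|\rangle\ge\kappa\,41^{-m}\langle\omega,\Psi_m(X)\rangle,
$$

*and $(h',\delta+x)$ is reachable from $(h,\delta)$ for every resting $h'$ that agrees with $h$ on $X$.*

*Proof.* We use induction on $m$. Note that $x$ must not depend on $h'$.

For $m=0$, take $x=0$ if $q\in X$. Otherwise write on $q$ using the reader, with $y=h'_q$. In both cases, erase the remaining units outside $X$ to their values in $h'$.

Let $m\ge1$ and $\kappa':=\kappa\,41^{-(m-1)}$. For $i\in T_m\setminus X$, put $u=\Psi_{m-1}(X_i)$. Let $w$ be a maximizer in $F_{X_i}(u)_i$ with entries $\pm1$ outside $X_i$, and set

$$
c_k:=\sum_jU_{ij}w_jB_{jk},\qquad D:=\{k:|c_k|\ge16|U_{ik}|\}.
$$

The objects $u,w,c,D$ depend on $i$. Define $\Lambda^U_i:=\langle|U_i|,u\rangle$, $\Lambda^A_i:=\langle|A^\circ_i|,u\rangle$ and $\Lambda^B_i:=\langle|c_D|,u\rangle$. Then

$$
\Psi_m(X)_i\le5\Lambda^U_i+2\Lambda^A_i+\tfrac14\Lambda^B_i.\tag{A.4}
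$$

We give two constructions and use the better one.

*First construction.* Apply the induction hypothesis with the set $X$ and the weight $|U|^\top\omega_{[n]\setminus X}$. This reaches $(h',\delta+\tilde x)$ for some $\tilde x$.

Visit each $i\notin X$ once. Consider the candidate write with $y=h'_i$ in which $r$ indicates the heavier sign class of the current terms $U_{ik}\delta_k$ with $k\notin X$. Perform it only if it increases the magnitude at $i$. Magnitudes never decrease, so the resulting vector $x^{(1)}$ satisfies $|x^{(1)}_i|\ge\frac38(|U||\tilde x|)_i$ for all $i\notin X$. It does not depend on $h'$, because $r$ is binary. Since $\Psi_{m-1}(X)\ge\Psi_{m-1}(X_i)$,

$$
\langle\omega,|x^{(1)}|\rangle\ge\tfrac38\kappa'\sum_{i\in T_m\setminus X}\omega_i\Lambda^U_i.\tag{A.5}
$$

*Second construction.* Define $x^{(2)}$, supported in $T_m\setminus X$, by

$$
|x^{(2)}_i|=\kappa'\max\big\{\tfrac18\Lambda^A_i,\ \tfrac3{128}\Lambda^B_i\big\},\qquad a_ix^{(2)}_i\ge0.\tag{A.6}
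$$

We store these entries one at a time. When the turn of $i$ comes, the current perturbation $\bar\delta$ is $\delta$ plus the entries already stored. It is supported in $X_i$, and the sign condition gives $\langle a,\bar\delta\rangle\ge\kappa$. The induction hypothesis therefore applies with the set $X_i$. There are two cases, according to which term attains the maximum in Eq. (A.6).

(a) *The first term.* Apply the hypothesis with weight $|A^\circ_i|$ to obtain $\tilde x$. Let $S^\pm:=\{k:\pm A^\circ_{ik}\tilde x_k>0\}$. The two numbers $\langle A^\circ_i,\bar\delta+\tilde x_{S^\pm}\rangle$ differ by at least $\kappa'\Lambda^A_i$. For one of the two sets, called $S$, the magnitude is thus at least $\kappa'\Lambda^A_i/2$. Erase all units outside $X_i\cup S$, which include $i$. A gate write can now give $\delta_i$ any value of magnitude at most $\kappa'\Lambda^A_i/8$.

(b) *The second term.* Apply the hypothesis with weight $|c_D|$ to obtain $\tilde x$ with $\nu:=\langle|c_D|,|\tilde x|\rangle\ge\kappa'\Lambda^B_i$. As in (a), one of the sets $S=\{k\in D:\pm c_k\tilde x_k>0\}$ satisfies

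$$
|\beta|\ge\nu/2,\qquad\text{where }\beta:=\langle c,\bar\delta+\tilde x_S\rangle.
$$

By the definition of $D$, the number $\alpha:=\langle U_i,\tilde x_S\rangle$ satisfies $|\alpha|\le\nu/16$.

Choose $s\in\{\pm1\}$ so that $s\beta$ has the sign of $x^{(2)}_i$. The same $\tilde x$ is reachable with every resting state outside $X_i$, so we reach it with the state $sw/2$ there. Erase the units outside $X_i\cup S$, keeping their states. A candidate write with $r=t\mathbf 1_{[n]\setminus X_i}$ gives

$$
\delta_i=\tfrac34\big(t\alpha+\tfrac12t(1-t)s\beta\big).
$$

At $t=0$ this is zero. At $t=\frac12$ it has the required sign and magnitude at least $\frac34(\frac\nu{16}-\frac\nu{32})=\frac{3\nu}{128}$. Some intermediate $t$ gives exactly $x^{(2)}_i$.

In both cases, write with $y=h'_i$ and then erase all units outside $X\cup T_m$ to their values in $h'$. If $T_m\setminus X$ is empty, perform only these erasures. At the end we have reached $(h',\delta+x^{(2)})$.

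Finally, Eqs. (A.4)–(A.6) give

$$
\kappa'\langle\omega,\Psi_m(X)\rangle\le14\langle\omega,|x^{(1)}|\rangle+27\langle\omega,|x^{(2)}|\rangle,
$$

so one of the two vectors satisfies the claim. ∎

**Step 4: Allocate the units at random.** The recursion needs a protected unit from which $q$ can read. Call $p$ *good for* $q$ if there are a set $Y\ni p$ and sets $T_1,\dots,T_L$ such that

$$
\langle\pi,\Psi_L(Y)\rangle\ge\Big(\frac K{2000L}\Big)^L\pi_q.\tag{A.7}
$$

**Lemma A.6.** *For each $q$, at most $2L+1$ units are not good for $q$.*

*Proof.* Let $Z$ be any set of $2L+2$ units. We show that it contains a good unit. Make the following random choices.

- Draw $Y$ uniformly from the nonempty subsets of $Z$.
- Independently, draw $\eta$ uniformly from the nodes of Lemma A.3.
- Declare each unit *active* independently with probability $\eta$.
- Put each active unit in each $T_m$ independently with probability $1/L$.

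It suffices to prove Eq. (A.7) in expectation.

Let $s_{ik}$ be the sign of $\sum_jU_{ij}\Xi_{ij}B_{jk}$, and define

$$
\ell_{ik}(X):=|U_{ik}|+2|A^\circ_{ik}|+\frac{s_{ik}}4\sum_{j\notin X}U_{ij}\Xi_{ij}B_{jk}.
$$

This is an affine function of the indicators $\mathbb 1\{j\notin X\}$. It satisfies $\ell_{ik}(\emptyset)=N_{ik}$ and $F_X(u)_i\ge\sum_k|\ell_{ik}(X)|u_k$.

Consider a walk $\gamma=(i_0,\dots,i_L)$ with $i_0=q$, where repeated vertices are allowed. We also write $\gamma$ for its vertex set. Let $E_\gamma$ be the event that $T_m\cap\gamma=\{i_m\}$ for every $1\le m\le L$, and put

$$
X^{(m)}:=Y\cup\bigcup_{t\ge m}(T_t\setminus\gamma).
$$

If $E_\gamma$ holds and $Y\cap\gamma=\emptyset$, these are exactly the protected sets met when Eq. (A.3) is unrolled along $\gamma$, and none of them meets $\gamma$. Therefore

$$
\langle\pi,\Psi_L(Y)\rangle\ge\sum_\gamma\pi_{i_L}\,\mathbb 1\{E_\gamma\}\,\mathbb 1\{Y\cap\gamma=\emptyset\}\,\Big|\prod_{m=1}^L\ell_{i_mi_{m-1}}(X^{(m)})\Big|.\tag{A.8}
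$$

We bound the expectation of each summand in three stages.

*Units on the walk.* Given $\eta\ge\frac12$, all vertices of $\gamma$ are active with probability at least $2^{-(L+1)}$. Each $T_m$ must then include one of them and exclude at most $L$ others. Since $(1-1/L)^L\ge\frac14$,

$$
\Pr(E_\gamma\mid\eta)\ge2^{-(L+1)}(4L)^{-L}.
$$

Given $\eta$ and $Y$, this event is independent of the sets $X^{(m)}$.

*Units off the walk.* Fix $Y$, and let $Q(\eta)$ be the conditional expectation of the product in Eq. (A.8), without the absolute value. Expand the product into monomials in the indicators. Each monomial involves at most $L$ units.

A unit outside $Y\cup\gamma$ contributes an independent factor, which equals one whenever that unit is inactive. Its expectation is thus affine in $\eta$ and equals one at $\eta=0$. The other units contribute constants. Hence $Q$ is a polynomial of degree at most $L$ with $Q(0)=\prod_m\ell_{i_mi_{m-1}}(Y)$. By Lemma A.3,

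$$
\mathbb E_\eta|Q(\eta)|\ge(L+1)^{-1}(4\mathrm e)^{-L}|Q(0)|.
$$

*The set $Y$.* Let $f(Y):=\mathbb 1\{Y\cap\gamma=\emptyset\}\prod_m\ell_{i_mi_{m-1}}(Y)$. Each monomial of $f$ involves at most $2L+1$ units, so it omits some element of $Z$. Consequently $\sum_{Y\subseteq Z}(-1)^{|Y|}f(Y)=0$, and

$$
\mathbb E_Y|f(Y)|\ge4^{-(L+1)}f(\emptyset)=4^{-(L+1)}\prod_mN_{i_mi_{m-1}}.
$$

The three loss factors multiply to $[8(L+1)]^{-1}(128\mathrm eL)^{-L}$. This is at least $(2000L)^{-L}$, because $8(L+1)\le5^L$ for $L\ge2$. Finally,

$$
\sum_\gamma\pi_{i_L}\prod_mN_{i_mi_{m-1}}=(\pi^\top N^L)_q=K^L\pi_q .
$$

Taking expectations in Eq. (A.8) completes the proof. ∎

**Step 5: Close the loop.** On $V:=\{p:\pi_p>0\}$, define a Markov chain by

$$
P(p,q):=\frac{\pi_qN_{qp}}{K\pi_p}.
$$

A *transfer* from $p\in V$ to $q$ is a sequence of moves taking $(\frac12\mathbf 1,\mathbf 1_p)$ to some $(\frac12\mathbf 1,\xi\mathbf 1_q)$. Its *gain* is $\pi_q|\xi|/\pi_p$. Moves act linearly on $\delta$, so gains multiply under concatenation.

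An edge $(p,q)$ with $P(p,q)>0$ provides two kinds of transfer.

- By Lemma A.4(1), there is a transfer from $p$ to $q$ with gain at least $KP(p,q)/18$.
- Suppose $p$ is good for $q$, in which case we call the edge good. Apply Lemma A.5 at $(\frac12\mathbf 1,\mathbf 1_p)$ with $X=Y$, $m=L$, $\omega=\pi$, $h'=\frac12\mathbf 1$, the reader $a$ from Lemma A.4(2), and $\kappa=a_p$. By Eqs. (A.1) and (A.7), $\langle\pi,|x|\rangle\ge16^L\pi_qN_{qp}/(14n)$. Keep the coordinate maximizing $\pi_i|x_i|$ and erase all others. This is a transfer from $p$ with gain at least $16^LKP(p,q)/(14n^2)$.

Start the chain at any $p_0\in V$. Stop after the first good edge, or after $L$ edges if none of them is good. By Lemma A.6, reconstructing a walk backwards shows that at most $n^2(3L)^t$ stopped walks have exactly $t$ edges that are not good. The probabilities of the stopped walks sum to one. Hence, for some $0\le t\le L$, one such walk has probability at least

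$$
\frac1{(L+1)\,n^2\,(3L)^t}.
$$

Follow this walk, using the first kind of transfer on the edges that are not good and the second kind on the good edge. The total gain is at least

$$
\frac{(K/54L)^L}{(L+1)n^2}\quad\text{if }t=L,\qquad\qquad
\Big(\frac K{54L}\Big)^t\frac{16^LK}{14(L+1)n^4}\quad\text{if }t<L.
$$

Both exceed one, by Eq. (A.1) and $2^L\ge4n$.

Thus every unit in $V$ has a transfer with gain greater than one to a unit in $V$. Following these transfers eventually produces a cycle. It takes some $(\frac12\mathbf 1,\mathbf 1_p)$ to $(\frac12\mathbf 1,\xi\mathbf 1_p)$ with $|\xi|>1$, so it is an expanding loop. ∎

### A.6 Proof of Theorem 3

Let $M:=2A=\frac KnH$. In this section, $\|x\|:=(\frac1n\sum_jx_j^2)^{1/2}$ and $\mu(x):=\frac1n\sum_j|x_j|\le\|x\|$. We have

$$
|(Mx)_i|\le K\mu(x),\qquad\|Mx\|=Kn^{-1/2}\|x\|.
$$

Put $\epsilon:=3Kn^{-1/4}$. The choice of $n$ gives $9^KK\epsilon=3K^2(9/512)^K\le\frac1{10}$.

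**Step 1: A maximal inequality.** We use a simple form of the Rademacher–Menshov blocking argument.

**Lemma A.7.** *Let $O_0\supseteq O_1\supseteq\cdots$ be subsets of $[n]$, and let $b_i:=\max_t|(Mx_{O_t})_i|$. Then $\|b\|\le2Kn^{-1/4}\|x\|$.*

*Proof.* Order the coordinates so that every $O_t$ is an initial segment. Cut them into $\sqrt n$ blocks of size $\sqrt n$, and let $I_s$ be the union of the first $s$ blocks. Each $O_t$ consists of some $I_s$ and part of one more block. By Cauchy–Schwarz on that block,

$$
b_i\le\Big(\sum_{s=1}^{\sqrt n}(Mx_{I_s})_i^2\Big)^{1/2}+Kn^{-1/4}\|x\|.
$$

As a vector in $i$, the first term has norm at most $n^{1/4}\cdot Kn^{-1/2}\|x\|$. ∎

**Step 2: Bound the gain by the number of units used.** A *run with forcing bound* $b\ge0$ is a finite sequence $x_0=0,x_1,\dots$ of the following kind. At step $t$, some set of coordinates is overwritten by

$$
x_{t,i}=d_{t,i}(Mx_{t-1})_i+f_{t,i},\qquad|d_{t,i}|\le1,\quad|f_{t,i}|\le b_i,
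$$

and the other coordinates are unchanged. With $\mu_*:=\max_t\mu(x_t)$, every entry satisfies

$$
|x_{t,i}|\le b_i+K\mu_*.\tag{A.9}
$$

**Lemma A.8.** *Let $k\in[2K]$. If a run overwrites at most $kn/(2K)$ distinct coordinates, then $\mu_*\le3^k\|b\|$.*

*Proof.* We use strong induction on $k$. The case $b=0$ is trivial, so assume $\|b\|=1$. By Eq. (A.9), $\|x_t\|\le1+K\mu_*$ for all $t$. Set $\beta:=\epsilon(1+K\mu_*)$.

Fix $T$ with $\mu(x_T)=\mu_*$. List the coordinates overwritten up to time $T$ by their last write, most recent first. Cut the list into at most $k$ groups of size $n/(2K)$, where the last group may be smaller.

Consider a nonempty group with index $m<k$. Let $S$ be the union of the first $m$ groups, and let $s$ be the earliest last-write time in $S$. In steps $s+1,\dots,T$, only coordinates in $S$ are overwritten.

For $s-1\le t\le T$, let $y_t$ be the restriction of $x_t$ to the coordinates of $S$ overwritten in steps $s,\dots,t$. The difference $x_t-y_t$ equals $x_{s-1}$ at $t=s-1$. Afterwards it equals $(x_s)_{O_t}$ for decreasing sets $O_t$. Hence $y$ is a run with forcing bound $b+b'$, where

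$$
b'_i:=|(Mx_{s-1})_i|+\max_t\big|\big(M(x_s)_{O_t}\big)_i\big|.
$$

Lemma A.7 gives $\|b'\|\le\beta$. This run overwrites only coordinates in $S$, and $y_T=x_T$ on $S$. By the induction hypothesis and Eq. (A.9), every $j$ in group $m$ satisfies

$$
|x_{T,j}|\le b_j+b'_j+K3^m(1+\beta).
$$

For group $k$, use Eq. (A.9) directly. Summing over the groups gives

$$
\mu_*\le1+\frac{\mu_*}2+\sum_{m=1}^{k-1}\Big(\beta+\frac{3^m}2(1+\beta)\Big).
$$

Rearranging, and using $3^kK\epsilon\le\frac1{10}$,

$$
\mu_*\le\frac{3^k+1}2+3^k\beta\le\frac{3^k+1}2+\frac{1+\mu_*}{10}.
$$

This implies $\mu_*\le3^k$. ∎

**Step 3: Return to the GRU.** Since $U=0$, Eq. (2) becomes

$$
J_t=I-\operatorname{diag}(z_t)+\operatorname{diag}(z_t)\operatorname{diag}(d_t)M,\qquad d_t:=\tfrac12(1-z_t)(g_t-h_{t-1})\in[-1,1]^n.
$$

Keep the vectors $d_t$ fixed, and replace the numbers $z_{t,i}$ by independent Bernoulli variables with the same means. Call the resulting matrices $\tilde J_t$. Then $\mathbb E[\tilde J_t\cdots\tilde J_1]=J_t\cdots J_1$.

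For any $\delta$, write $\tilde J_t\cdots\tilde J_1\delta=\delta_{O_t}+y_t$, where $O_t$ is the set of coordinates not yet overwritten. By Lemma A.7, $y$ is a run whose forcing bound has norm at most $\epsilon\|\delta\|$. Lemma A.8 with $k=2K$ and Eq. (A.9) give

$$
\|y_t\|\le(1+K9^K)\,\epsilon\|\delta\|\le\tfrac15\|\delta\|.
$$

On a bounded input set we have $z_{t,i}\ge z_{\min}>0$, so $\mathbb E\|\delta_{O_t}\|^2\le(1-z_{\min})^t\|\delta\|^2$. Consequently

$$
\|J_t\cdots J_1\delta\|\le\Big(\tfrac15+(1-z_{\min})^{t/2}\Big)\|\delta\|.
$$

For a fixed large $t$, every $t$-step map therefore contracts the cube by a factor $\frac12$. This proves forgetting.

**Step 4: The matrix with positive entries.** Now let $A=\frac{17}{2n}\mathbf 1\mathbf 1^\top$, and split $[n]$ into halves $S$ and $S'$. Start from $(\frac12\mathbf 1,\mathbf 1_S)$. Perform the gate write of Appendix A.5 with $t=1$ and $y=\frac12$ simultaneously on all units of $S'$, and then erase $S$. The perturbation becomes $\frac{17}{16}\mathbf 1_{S'}$.

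Repeating with the halves exchanged gives a loop with eigenvalue $(17/16)^2>1$. Lemma 1 completes the proof. ∎
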